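\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\bx}{\overline x}
\newcommand{\NN}{\mathcal N}
\newcommand{\CC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pn}[1]{N^{\rm prox}_{#1}}

\title{Set Regularity and the Optimal Dimension-Free Rate\\ of Projection Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a deterministic method that sees two closed sets only through their projectors can
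approach a common point, in the worst case over all dimensions. The sets are assumed
$(\eps,\delta)$-regular and intrinsically transversal with a small constant $\al$. There are absolute
constants $c,C>0$ such that the optimal number of projections per halving of the residual has order
$1/\al$ if $\eps\le c\al$, and order
\[
\al^{-2}\exp\Bigl(-\Theta\Bigl(\frac\al\eps\sqrt{\ln(1/\al)}\Bigr)\Bigr)\qquad\text{if }\eps\ge C\al .
\]
Thus a loss of regularity by a constant factor raises the cost from order $\al^{-1}$ to
$\al^{-2+o(1)}$. The order $\al^{-2}$ of alternating projections is optimal exactly when $\eps$ is at
least of order $\al\sqrt{\ln(1/\al)}$.
\end{abstract}

{\small\noindent{\bfseries 2010 Mathematics Subject Classification:}
Primary 49J53, 65K10; Secondary 68Q25, 90C26, 90C60.}

\section{Introduction}

For the \emph{feasibility problem}
\[
\mathsf{Find}\ \bx\in A\cap B ,
\]
with $A$ and $B$ closed subsets of a Euclidean space, first-order information means projections onto
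the two sets. The convergence theory of methods built on this information uses hypotheses of two
kinds, which Kruger, Luke and Thao \cite{KLT} organized into a common framework. \emph{Elemental
regularity} limits the nonconvexity of each set. Examples are the super-regularity of Lewis, Luke
and Malick \cite{LLM} and the $(\eps,\delta)$-regularity of Bauschke, Luke, Phan and Wang
\cite{BLPW}. \emph{Transversality} properties describe how the sets meet. The authors of \cite{KLT}
observe that the two kinds are entangled, and they end by asking which conditions are necessary for
local linear convergence of first-order methods.

The role of elemental regularity is the less clear of the two. Drusvyatskiy, Ioffe and Lewis
\cite{DIL} showed that under intrinsic transversality with constant $\al$, alternating projections
need $O(\al^{-2})$ iterations per halving of the residual, however irregular the sets are. For two
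lines they need just as many. This might suggest that the regularity of the individual sets has no
bearing on the speed of convergence.

Our aim is to show what regularity buys once all projection methods are admitted. This answers a
quantitative, worst-case form of the question in \cite{KLT}: how much regularity is necessary for a
prescribed linear rate? Theorem~\ref{t:main} gives upper and lower bounds of the same form for every
$\eps$ outside a window $c\al<\eps<C\al$. There are three regimes.
\begin{itemize}
\item For $\eps\le c\al$ the problem is as easy as for affine subspaces, and the cost has order $1/\al$.
\item For $\eps$ of order $\al\sqrt{\ln(1/\al)}$ or larger, no method improves on the order $\al^{-2}$.
This is so even though such sets become arbitrarily regular as $\al\to0$.
\item For $C\al\le\eps\ll\al\sqrt{\ln(1/\al)}$ the order $\al^{-2}$ can be beaten by an unbounded
factor, but not by any power of $1/\al$.
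\end{itemize}
These statements concern deterministic methods that know $\al$ and $\eps$, and guarantees that do not
depend on the dimension. Remark~\ref{r:random} extends the nonconvex lower bound to randomized
methods with bounded queries.

The closest earlier results lie at the two ends of this range. In the convex case the order $1/\al$
follows by restarting Nesterov's method \cite{Nes83,NNG}. Faster variants of alternating projections
for manifolds are studied by F\"alt and Giselsson \cite{FG} and by Zheng and Chen \cite{ZC}. At the
other end, Yue, Fang and Lin \cite{YFL}, building on Carmon, Duchi, Hinder and Sidford \cite{CDHS},
proved that gradient descent is optimal for smooth Polyak--{\L}ojasiewicz functions, while Hermant
\cite{Her} obtains acceleration for such functions under an additional aiming condition. The lower
bounds of \cite{CDHS,YFL} do not give ours. A projector is a global oracle, and the class considered
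here restricts the deviation from convexity to the order of the slope. The superlinear methods of
Pang \cite{Pang} and of Charisopoulos and Davis \cite{CD} concern a fixed dimension and do not
conflict with our bounds. To our knowledge, neither the upper nor the lower bound in
Theorem~\ref{t:main}(ii) has appeared before.

Section~\ref{s:results} defines the model and states the results. Section~\ref{s:upper} constructs
the methods, the new one being a recursive extrapolation across many scales. Section~\ref{s:lower}
constructs the hard pairs of sets.

\subsection{Notation and basic definitions}

Throughout, $\E$ is a Euclidean space and $A,B\subset\E$ are nonempty and closed. We write
$d(\cdot,A)$ for the distance, $P_A$ for the projector, and $\B_\delta(x)$ for an open ball. The
proximal normal cone is $\pn A(a):={\rm cone}(P_A^{-1}(a)-a)$. The \emph{residual} $\rho$ and its
square $f$ are
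\[
f(x):=\tfrac12\bigl(d^2(x,A)+d^2(x,B)\bigr),\qquad \rho(x):=\sqrt{f(x)}.
\]
The function $\rho$ is $1$-Lipschitz. Positive parts and absolute values of vectors are taken
coordinatewise, and $|Z|$ is the Lebesgue measure of $Z\subset\R$. The letters $c$ and $C$, with or
without indices, denote positive absolute constants. We make no attempt to optimize them.

\section{Regularity notions and complexity results}\label{s:results}

\subsection{The two regularity constants}

\begin{definition}\label{d:reg}
Let $0\le\eps\le1$, $0<\al\le1$, and let $W$ be a ball $\B_\delta(\bx)$ or all of $\E$.
\begin{enumerate}
\item[$(R_\eps)$] ($(\eps,\delta)$-regularity \cite{BLPW}.) For $Z=A$ and for $Z=B$,
\[
\ip v{z'-z}\le\eps\norm v\norm{z'-z}\quad\text{for all }z,z'\in Z\cap W,\ v\in\pn Z(z).
\]
\item[$(T_\al)$] (Intrinsic transversality \cite{DIL}.) For all $a\in(A\setminus B)\cap W$ and
$b\in(B\setminus A)\cap W$,
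\[
\max\Bigl\{d\Bigl(\frac{b-a}{\norm{b-a}},\pn A(a)\Bigr),\
d\Bigl(\frac{a-b}{\norm{a-b}},\pn B(b)\Bigr)\Bigr\}\ge\al .
\]
\end{enumerate}
The class $\CC(\al,\eps)$ consists of all pairs, in Euclidean spaces of any dimension, that satisfy
both conditions with $W=\E$.
\end{definition}

Convex sets satisfy $(R_0)$, and all closed sets satisfy $(R_1)$. Every pair in $\CC(\al,\eps)$ has a
common point, by Lemma~\ref{l:res}(iv) below. Taking $W=\E$ only strengthens the lower bounds, and the
upper bounds are localized in Remark~\ref{r:local}.

\subsection{Projection methods and their optimal rate}

\begin{definition}\label{d:model}
A \emph{call} at $x\in\E$ returns some $a\in P_A(x)$ and some $b\in P_B(x)$. A \emph{projection
method} is a deterministic rule that is given $\E$, $\al$, $\eps$ and a starting point $x_0$. It chooses
each query point, and finally an output, as an arbitrary function of the earlier answers. Let
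$N_k(\al,\eps)$ be the least number of calls with which some method outputs a point $x$ satisfying
$\rho(x)\le2^{-k}\rho(x_0)$, for every pair in $\CC(\al,\eps)$, every $x_0$ and every choice of the
answers. Put
\[
\NN(\al,\eps):=\limsup_{k\to\infty}\frac{N_k(\al,\eps)}k .
\]
\end{definition}

So $2^{-1/\NN}$ is the best linear rate per call that can be guaranteed on the class. The model
includes alternating and averaged projections, the Douglas--Rachford algorithm, and their variants
with relaxation, momentum, line search or unlimited memory. By Lemma~\ref{l:res}(iv), $\NN$ does not
change if $\rho$ is replaced by the distance to $A\cap B$.

\begin{theorem}[optimal rate]\label{t:main}
There are absolute constants $\al_0,c,C>0$ such that the following holds for $0<\al\le\al_0$ and
$0\le\eps\le1$, with $c_0:=1/2000$ and $C_0:=64000$.
\begin{enumerate}[\rm(i)]
\item If $\eps\le c_0\al$, then $c/\al\le\NN(\al,\eps)\le C/\al$.
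\item If $\eps\ge C_0\al$, then
\[
\frac c{\al^2}\exp\Bigl(-C\,\frac\al\eps\sqrt{\ln\frac1\al}\Bigr)\ \le\ \NN(\al,\eps)\ \le\
\frac C{\al^2}\exp\Bigl(-c\,\frac\al\eps\sqrt{\ln\frac1\al}\Bigr).
\]
The lower bound holds even if $B$ is a linear subspace known to the method.
\end{enumerate}
\end{theorem}

The upper bounds are Propositions~\ref{p:fast} and~\ref{p:multi}. The lower bounds are
Propositions~\ref{p:lower} and~\ref{p:affine}.

\begin{corollary}[regularity needed for acceleration]\label{c:nec}
Let $\eps=\eps(\al)\in[0,1]$ and $\al\to0$.
\begin{enumerate}[\rm(a)]
\item If $\eps\ge C_0\al$, then $\NN(\al,\eps)=\al^{-2+o(1)}$.
\item $\liminf\al^2\NN(\al,\eps)>0$ if and only if
$\liminf\eps\big/\bigl(\al\sqrt{\ln(1/\al)}\bigr)>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) and the `if' part of (b) are immediate from Theorem~\ref{t:main}(ii). For the `only if'
part, note that $\NN$ is nondecreasing in $\eps$ and apply the upper bound with $\max\{\eps,C_0\al\}$.
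\end{proof}

\section{Upper bounds}\label{s:upper}

\subsection{The residual}

Given a call at $x$ with answers $a$ and $b$, put
\[
v:=x-\tfrac12(a+b),\qquad \ell_x(y):=f(x)+2\ip v{y-x}.
\]
The move from $x$ to $x-v$ is one step of averaged projections.

\begin{lemma}\label{l:res}
For all $x,y\in\E$ the following hold.
\begin{enumerate}[\rm(i)]
\item $f(y)\le\ell_x(y)+\norm{y-x}^2$. In particular, $f(x-v)\le f(x)-\norm v^2$.
\item Under $(R_\eps)$, $\ell_x(y)\le\bigl((1+2\eps^2)\rho(y)+2\eps\norm{y-x}\bigr)^2$.
\item Under $(T_\al)$, either one of $a,b$ lies in $A\cap B$, or $\norm v^2\ge\al^2f(x)/2$.
\item Under $(T_\al)$, $d(x,A\cap B)\le3\rho(x)/\al$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expand the right-hand side of $f(y)\le\frac12(\norm{y-a}^2+\norm{y-b}^2)$.

(ii) Let $a'\in P_A(y)$, and write $d_x:=d(x,A)$ and $d_y:=d(y,A)$. Split $a'-a$ as
$(a'-y)+(y-x)+(x-a)$, take the inner product with $a'-a$ and use $(R_\eps)$ twice. This gives
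$\norm{a'-a}\le\norm{y-x}+\eps(d_x+d_y)$. Hence
\[
\ip{x-a}{y-x}=\ip{x-a}{y-a'}+\ip{x-a}{a'-a}-d_x^2
\le d_x\bigl((1+\eps^2)d_y+\eps\norm{y-x}+\eps^2d_x\bigr)-d_x^2 .
\]
Add the same estimate for $B$ and apply the Cauchy--Schwarz inequality. With
$\zeta:=(1+\eps^2)\rho(y)+\eps\norm{y-x}+\eps^2\rho(x)$ we obtain
$\ell_x(y)\le2\rho(x)\zeta-\rho(x)^2\le\zeta^2$. It remains to use $\rho(x)\le\rho(y)+\norm{y-x}$.

(iii) Suppose that $a\notin B$ and $b\notin A$. The vectors $x-a=v+\frac12(b-a)$ and
$x-b=v+\frac12(a-b)$ are proximal normals, so $(T_\al)$ gives $\norm v\ge\frac\al2\norm{a-b}$. Thus
$f(x)=\norm v^2+\frac14\norm{a-b}^2\le2\norm v^2/\al^2$.

(iv) Run averaged projections from $x$. While the second alternative in (iii) holds, a step of length
$\norm v$ lowers $\rho$ by at least $\norm v^2/(2\rho)\ge\al\norm v/3$. If this goes on forever, the
iterates converge and $f$ tends to $0$ geometrically. Otherwise some iterate $x'$ has a point of
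$A\cap B$ within distance $\sqrt2\rho(x')$. In both cases the claim follows by adding the lengths.
\end{proof}

\subsection{Acceleration for small $\eps$}

The next lemma uses the form of Nesterov's method due to Auslander and Teboulle \cite{AT}. Errors
accumulate in the manner familiar from inexact oracles \cite{DGN}.

\begin{lemma}[minimization over a ball]\label{l:ball}
Assume $(R_\eps)$ with $\eps>0$. Let $\sigma>0$, $\sigma\ge\rho(x_0)$ and $\eps^2\le\theta\le1$. Let $Q$
be the closed ball with center $x_0$ and radius $r:=\theta\sigma/\eps$. Then at most
$4\sqrt\theta/\eps$ calls suffice to find $y\in Q$ with $f(y)\le\min_Qf+164\,\theta\sigma^2$.
\end{lemma}

\begin{proof}
Let $T:=\lceil\sqrt\theta/\eps\rceil\le2\sqrt\theta/\eps$, $\gamma_k:=2/(k+2)$ and $y_0=z_0=x_0$. For
$k=0,\dots,T-1$ set
\[
x_k:=(1-\gamma_k)y_k+\gamma_kz_k,\qquad
z_{k+1}:=\mathop{\rm argmin}_{z\in Q}\bigl\{\ell_{x_k}(z)+\gamma_k\norm{z-z_k}^2\bigr\}.
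\]
Let $y_{k+1}$ be whichever of $y_k$ and $(1-\gamma_k)y_k+\gamma_kz_{k+1}$ has the smaller value of
$f$. This takes $2T$ calls, all points lie in $Q$, and $\rho(y_k)\le\sigma$.

Let $y^*$ minimize $f$ on $Q$ and put $b_k:=\norm{y^*-z_k}^2$. By Lemma~\ref{l:res}(i) and the
optimality of $z_{k+1}$,
\[
f(y_{k+1})\le(1-\gamma_k)\ell_{x_k}(y_k)+\gamma_k\ell_{x_k}(y^*)+\gamma_k^2(b_k-b_{k+1}).
\]
Since $\norm{y_k-x_k}\le2\gamma_kr$ and $\norm{y^*-x_k}\le2r$, Lemma~\ref{l:res}(ii) gives
\[
\ell_{x_k}(y_k)\le f(y_k)+8\sigma^2(2\eps^2+4\gamma_k\theta),\qquad
\ell_{x_k}(y^*)\le f(y^*)+8\sigma^2(2\eps^2+4\theta).
\]
So the gaps $e_k:=f(y_k)-f(y^*)\ge0$ satisfy
\[
e_{k+1}\le(1-\gamma_k)e_k+\sigma^2(16\eps^2+64\gamma_k\theta)+\gamma_k^2(b_k-b_{k+1}).
\]
Divide by $\gamma_k^2$ and sum, using $\gamma_0=1$ and $(1-\gamma_k)/\gamma_k^2\le1/\gamma_{k-1}^2$.
We get $e_T\le4r^2/T^2+\sigma^2(16T\eps^2+128\theta)\le(4+32+128)\theta\sigma^2$.
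\end{proof}

\begin{proposition}\label{p:fast}
Assume $(R_\eps)$ with $\eps\le c_0\al$, and let $d(x_0,A\cap B)\le3\rho(x_0)/\al$, as is the case under
$(T_\al)$. Then $310/\al$ calls suffice to halve the residual.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l:ball} with $\eps=c_0\al$, $\sigma=\rho(x_0)$ and $\theta=3c_0$. The ball has radius
$3\sigma/\al$, so it meets $A\cap B$. Moreover $164\,\theta<1/4$.
\end{proof}

\subsection{Extrapolation across scales}

For larger $\eps$, Lemma~\ref{l:ball} is too inaccurate to guarantee any progress. It can still
correct a good guess. After each stretch of descent we guess that the next stretch has the same
displacement, and we apply the lemma near the guessed endpoint. If this succeeds, half of the work is
saved. If it fails, then roughly speaking the path bends, so the decrease per unit of displacement
improves. That cannot happen at too many scales. The underlying principle, that a short curve is
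nearly straight at most scales, is familiar from the work of Jones \cite{Jones}.

By scaling we assume $\rho(x_0)=1$. All procedures below \emph{halt} as soon as a call is made at a
point with $f\le1/4$.

\begin{definition}
A \emph{$(D,s)$-step of cost $\Gamma$} is a procedure which, started at any $x$ with $f(x)\le1$, makes
at most $\Gamma$ calls and either halts or returns a point $y$ with
\begin{equation}\label{e:step}
f(x)-f(y)\ge\frac D2+\frac{s^2}{2D}\norm{y-x}^2 .
\end{equation}
\end{definition}

The right-hand side of \eqref{e:step} is at least $s\norm{y-x}$, so $s$ is a guaranteed slope. The
next lemma trades a small loss of slope for a saving in cost.

\begin{lemma}\label{l:gen}
There is a constant $C_1$ with the following property. Assume $(R_\eps)$, and let $0<s\le\eps$,
$0<\eta\le\frac12$ and an integer $n\ge1$ satisfy $\eta D\ge C_1\eps^2$ and $2^nD\le s$. From a
$(D,s)$-step of cost $\Gamma$ one can build a $\bigl((1-\eta)2^nD,(1-\eta)s\bigr)$-step of cost
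\[
C_12^n\Bigl(\frac{\eps^2\,\Gamma}{s^2\eta n}+\frac{\sqrt D}\eps\Bigr).
\]
\end{lemma}

\begin{proof}
For $0\le j\le n$ put $D_j:=2^jD$ and $L_j:=D_j/s\le1$, and define the \emph{score}
\[
U_j(x,y):=\frac{f(x)-f(y)}{D_j}-\frac{1-\eta}2\Bigl(1+\frac{\norm{y-x}^2}{L_j^2}\Bigr).
\]
Let $c_1:=10^{-4}$, $\kappa:=10^{-13}s^2/\eps^2$, $\phi(u):=u/(1+u)$ and
$\psi_j(w):=w/(1+\kappa jw)$. The functions $\phi$ and $\psi_j$ are increasing and concave on $[0,\infty)$.

We construct procedures $\Pi_j$ with the following property. Unless it halts, $\Pi_j$ started at $x$
returns $y$ with $U_j(x,y)>0$. Moreover, $w:=\phi(U_j(x,y))$ and the number $\mu$ of uses of the given
step satisfy
\begin{equation}\label{e:inv}
w\ge\Bigl(\frac34\Bigr)^j\frac\eta3,\qquad \mu\le\frac{3\cdot2^j}\eta\,\psi_j(w).
\end{equation}
The inequality $U_n(x,y)>0$ implies \eqref{e:step} with the new parameters, so $\Pi_n$ will be the
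required step. Let $\Pi_0$ be the given step. Its score is at least $\eta/2$, which gives \eqref{e:inv}.

\emph{Definition of $\Pi_{j+1}$.} Run $\Pi_j$ from $x$ to obtain $y_1$, with score $u_1$ and
$w_1:=\phi(u_1)$. Call $y$ \emph{acceptable} if $U_{j+1}(x,y)>0$ and $\phi(U_{j+1}(x,y))\ge\frac34w_1$.
\begin{enumerate}[(a)]
\item If $y_1$ is acceptable, return it.
\item Otherwise apply Lemma~\ref{l:ball} to the ball $Q$ with center $2y_1-x$ and radius
$r:=c_1u_1D_j/\eps$, with $\sigma=9$ and $\theta=c_1u_1D_j/9$. If its output $\hat y$ is acceptable,
return it.
\item Otherwise run $\Pi_j$ from $y_1$ and return its output $y_2$.
\end{enumerate}
We check that the lemma applies in (b). A direct computation gives
\[
U_{j+1}(x,y_1)\ge\frac{u_1}2-\frac14+\frac{\norm{y_1-x}^2}{16L_j^2}.
\]
A score of $3$ or more is always acceptable, so in (b) we have $u_1<7$ and $\norm{y_1-x}<8L_j$.
Hence $\rho(2y_1-x)\le9$ and $\theta\le1$. By \eqref{e:inv}, $u_1D_j\ge\eta D/3$, so $\theta\ge\eps^2$
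if $C_1$ is large enough.

\emph{Return in (a) or (b).} Here $w\ge\frac34w_1$. Since $w_1<1$ and $\kappa\le\frac23$, we have
$1/w+\kappa(j+1)\le2(1/w_1+\kappa j)$. That is, $\psi_j(w_1)\le2\psi_{j+1}(w)$, and \eqref{e:inv} follows.

\emph{Return in (c).} Let $u_2:=U_j(y_1,y_2)$ and $w_2:=\phi(u_2)$. Let $\bar u$ and $\bar w$ be the means
of $u_1,u_2$ and of $w_1,w_2$. By the parallelogram law,
\begin{equation}\label{e:par}
U_{j+1}(x,y_2)=\bar u+(1-\eta)\frac{\norm{y_2-(2y_1-x)}^2}{8L_j^2}.
\end{equation}
We claim that
\begin{equation}\label{e:gain}
w\ge\bar w+2\kappa\bar w^2 .
\end{equation}
Suppose first that $\min\{u_1,u_2\}\le\frac34\max\{u_1,u_2\}$. The minimum is less than $7$, so
\[
w-\bar w\ge\phi(\bar u)-\bar w=\frac{(u_1-u_2)^2}{4(1+u_1)(1+u_2)(1+\bar u)}\ge\frac{\bar w^2}{512}.
\]
Now suppose that $\frac34u_1<u_2<\frac43u_1$. We show that $y_2\notin Q$. If $y_2\in Q$, then
$f(\hat y)\le f(y_2)+1476c_1u_1D_j$. Both $\hat y$ and $y_2$ lie within $17L_j$ of $x$, and
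$\norm{\hat y-y_2}\le2r\le2c_1u_1L_j$. Therefore
\[
U_{j+1}(x,\hat y)\ge U_{j+1}(x,y_2)-(738+9)c_1u_1\ge\bar u-\tfrac18u_1\ge\tfrac34u_1 .
\]
By concavity of $\phi$, the point $\hat y$ would have been accepted. So $y_2\notin Q$, and
\eqref{e:par} gives $U_{j+1}(x,y_2)\ge\bar u+(c_1u_1s/\eps)^2/16$. The right-hand side is less than $9$,
and $\phi'\ge1/100$ on $[0,9]$. Since $\bar w\le2u_1$, we obtain
$w-\bar w\ge(c_1s/\eps)^2\bar w^2/6400$. This proves \eqref{e:gain}.

From \eqref{e:gain} we get $1/\bar w\ge1/w+\kappa$. Hence
$\frac12(\psi_j(w_1)+\psi_j(w_2))\le\psi_j(\bar w)\le\psi_{j+1}(w)$, and \eqref{e:inv} follows again.

\emph{Cost.} By \eqref{e:inv}, a completed run of $\Pi_j$ with $j\ge1$ uses the given step at most
$3\cdot2^j/(\eta\kappa j)$ times. In a halted run of $\Pi_n$, all uses but at most one lie in completed
runs of pairwise distinct levels $j<n$. In either case $\Pi_n$ uses the step at most
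$C2^n/(\eta\kappa n)$ times. The procedure $\Pi_{j+1}$ is entered at most $2^{n-j-1}$ times. Each time
it spends at most $C(1+\sqrt{D_j}/\eps)$ calls on (b) and on evaluating scores. Since
$\sqrt D\ge\eps$, these calls add up to at most $C2^n\sqrt D/\eps$.
\end{proof}

\begin{proposition}\label{p:multi}
Let $\al$ be small enough and $\al\le\eps\le1$. Put $X:=(\al/\eps)\sqrt{\ln(1/\al)}$. Under $(R_\eps)$
and $(T_\al)$, at most $C\al^{-2}e^{-cX}$ calls suffice to halve the residual.
\end{proposition}

\begin{proof}
Make calls at $x$, $a$ and $b$, and return $x-v$. If this does not halt, then $\norm v^2\ge\al^2/8$ by
Lemma~\ref{l:res}(iii). By Lemma~\ref{l:res}(i), it is an $(\al^2/8,s_0)$-step of cost $3$, where
$s_0:=\al/\sqrt8$. By the Cauchy--Schwarz inequality, $k$ consecutive $(D,s)$-steps form a
$(kD,s)$-step. So there is a $(D,s_0)$-step with $\al^{3/2}\le D\le2\al^{3/2}$ and $\Gamma/D=24/\al^2$.

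Let $G:=\lfloor c_2X\rfloor$, where $c_2\le1$ is a small constant. If $G\ge1$, apply
Lemma~\ref{l:gen} $G$ times in succession, with
\[
\eta:=\frac1{2G},\qquad n:=\lceil256\,C_1G\eps^2/\al^2\rceil .
\]
We have $Gn\le Cc_2^2\ln(1/\al)$, and we fix $c_2$ so that $2^{Gn}\le\al^{-1/4}$. Throughout the
process $s_0/2\le s\le s_0$, $D\ge\al^{3/2}$ and $2^nD\le2\al^{5/4}$. Also $G\le\sqrt{\ln(1/\al)}$, and
$G\ge1$ forces $\eps^2\le\al^2\ln(1/\al)$. So the hypotheses of the lemma hold for small $\al$.

Each application replaces the ratio $\Gamma/D$ by at most $\frac12\Gamma/D+2C_1\al^{-7/4}$. Since
$2^G\le\al^{-1/4}$, the final ratio is at most $C2^{-G}\al^{-2}$. This bound also holds when $G=0$.
Each use of the final step lowers $f$ by at least $D/2$, so $f\le1/4$ is reached within $3/D$ uses.
\end{proof}

\begin{remark}[local form]\label{r:local}
In Propositions~\ref{p:fast} and~\ref{p:multi}, the hypotheses are used only at points within
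$C\rho(x_0)/\al$ of $x_0$. For the first this is clear. For the second, take $\rho(x_0)=1$. Every
completed procedure satisfies $f(x)-f(y)\ge\frac12s_0\norm{y-x}$, so every starting point lies within
$2/s_0$ of $x_0$. The balls $Q$, and the projections of their points, lie within a constant distance
of a starting point.

Summing over successive halvings, we see that both bounds hold if $(R_\eps)$ and $(T_\al)$ are assumed
only on $\B_\delta(\bx)$, where $\bx\in A\cap B$ and $\norm{x_0-\bx}\le c\al\delta$.

In Proposition~\ref{p:fast} one may replace $(T_\al)$ by the subtransversality inequality
$\al\,d(x,A\cap B)\le\max\{d(x,A),d(x,B)\}$. Sets that are super-regular at $\bx$ satisfy $(R_\eps)$
near $\bx$ for every $\eps>0$ \cite[Proposition~4.4]{LLM}. For such sets, subtransversality with
constant $\al\le1$ therefore gives local linear convergence at $310/\al$ calls per halving.
\end{remark}

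\section{Lower bounds}\label{s:lower}

We follow the general plan of Nemirovski and Yudin \cite{NY} and of \cite{CDHS}: each call reveals
only a few new coordinates, and the others are hidden by a rotation. The set $A$ will be the epigraph
of a function whose Lipschitz constant is at most $\eps/2$, and whose slope is of order at least $\al$
wherever $(T_\al)$ requires it.

The difficulty is that these two numbers are comparable. A decrease by $\Delta$ can be concealed only
behind a displacement of order $\Delta/\eps$ in hidden coordinates. Section~\ref{s:upper} shows that
not all of the future decrease can be concealed. We therefore give away, with each call, a carefully
chosen amount of decrease along a known coordinate, the \emph{clock}. The rest is paid for by hidden
coordinates, the \emph{keys}.

\subsection{Schedules on the line}

Fix integers $m,J\ge1$. A \emph{schedule} is a finite sequence of integers $n_1<\dots<n_j$. We process
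its points in order. Each object created at $n_i$ depends only on $n_1,\dots,n_i$.

\emph{Runs.} For each \emph{class} $q=0,\dots,m$, split the points into consecutive runs. A run that
starts at the point $s$ and so far has $w$ points has the \emph{span} $[s,s+2^qw)$. The next point joins
the run if it lies in this span, and starts a new run otherwise. Let $\Omega_q^i$ be the union of
the spans after $i$ points. The point $n_i$ adds to this union a subset of $[n_i,\infty)$ of measure
exactly $2^q$.

\emph{Segments.} For each $q=0,\dots,m-1$, keep a deadline $D_q$, initially $-\infty$. Let
$[s,s+\ell)$ be the current span of class $q$ after $n_i$ has been added. If $D_q<s+\ell$, then $n_i$
creates the \emph{segment} $[\max\{D_q,n_i\},\,s+2\ell)$ of class $q$, and $D_q$ becomes $s+2\ell$. This
segment is longer than $\ell$. Segments of one class are disjoint. Let $U_q^i$ be their union after $i$ points.

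\emph{Markers.} For each \emph{level} $l=0,\dots,J$, the point $n_i$ creates the \emph{marker}
$[n_i,n_i+2^l)$ if it is the first point of the schedule in its dyadic interval $[2^lp,2^l(p+1))$, $p\in\mathbb Z$.

Put
\[
\sigma^i:=\frac1m\sum_{q=0}^{m-1}\mathbf 1_{U_q^i},\qquad F^i(u):=\int_{-\infty}^u\sigma^i .
\]
The \emph{elapsed length} of an interval $I$ at time $u$ is $|I\cap(-\infty,u)|$. The \emph{key}
$p^i(u)\in\R^{m+J+2}$ lists the elapsed lengths of
\begin{itemize}
\item the cell $[n_i,n_i+1)$, with weight $1$;
\item the segments created by $n_i$, with weight $m^{-1/2}$;
\item the markers created by $n_i$, with weight $(J+1)^{-1/2}$.
\end{itemize}
An entry is zero if the corresponding interval is not created.

\begin{lemma}\label{l:line}
\begin{enumerate}[\rm(a)]
\item The function $\sigma^i$ is constant on each interval $[n,n+1)$, $n\in\mathbb Z$, and
$0\le\sigma^{i-1}\le\sigma^i\le1$. It equals $\sigma^{i-1}$ on $(-\infty,n_i)$ and equals $1$ on
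$[n_i,n_i+1)$. Moreover $F^i\le2^mi$. The entries of $p^i$ are nondecreasing and vanish for $u\le n_i$.
The map $(p^1,\dots,p^j)$ is $2$-Lipschitz.
\item Let $0\le k<j$ and $u\ge n_j$. Put $\Delta:=F^j(u)-F^k(u)$ and
$\kappa:=\norm{(p^{k+1}(u),\dots,p^j(u))}$. If $m\Delta\le2^J$, then
\[
\Delta\le\Bigl(6+\frac{9\sqrt{J+1}}m\Bigr)\kappa\qquad\text{and}\qquad
\Delta\le2^{m+2}\max\{\kappa,\kappa^2\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
When a run of class $q$ starts at $s$, the current span of class $q+1$ contains $[s,s+2^{q+1})$. Each
further point of that run falls in the latter span and lengthens it by $2^{q+1}$. So a run of class
$q$ with span $[s,s+\ell)$ lies in a single run of class $q+1$, whose span contains $[s,s+2\ell)$.
Also, by induction, after $n_i$ is processed we have $D_q\ge s+\ell$ and $[n_i,D_q)\subset U_q^i$. Hence
\begin{equation}\label{e:nest}
\Omega_q^i\subset U_q^i\subset\Omega_{q+1}^i .
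\end{equation}

(a) The cell of $n_i$ lies in every $\Omega_q^i$, and $|\Omega_{q+1}^i|=2^{q+1}i$. With \eqref{e:nest}
this gives the assertions on $\sigma^i$ and $F^i$. A real number lies in at most one cell, one segment
of each class and two markers of each level. So the squared speed of $(p^1,\dots,p^j)$ is at most $1+1+2$.

(b) Call the points $n_{k+1},\dots,n_j$, and the intervals they create, \emph{new}. Let $P_q$ be the
largest elapsed length of a new segment of class $q$, or $0$ if there is none. Let $P_*$ be the largest
elapsed length of a new marker. Then
\begin{equation}\label{e:P}
\sum_qP_q\le m\kappa,\qquad P_*\le\sqrt{J+1}\,\kappa .
\end{equation}
With $Z_q:=(U_q^j\setminus U_q^k)\cap(-\infty,u)$ we have $m\Delta=\sum_q|Z_q|$.

\emph{Step 1.} Suppose a run of class $q$ starts at $s$. Then the new segments of class $q$ created
during or before this run cover at most $3P_q$ of $[s,u)$. Indeed, such a segment with right endpoint
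$s'$ is longer than $(s'-s)/2$. So those with $s'\le u$ lie to the left of $s+2P_q$, and at most one
other meets $(-\infty,u)$.

\emph{Step 2.} We show that
\begin{equation}\label{e:spread}
m\Delta\le3(n_j-n_{k+1})+3\sum_qP_q .
\end{equation}
For $q<m$, let $s_q$ be the start of the run of class $q$ that contains $n_j$. Then
$n_j\ge s_0\ge\dots\ge s_{m-1}$. Put $s_m:=-\infty$. By Step 1, $|Z_q\cap[s_q,\infty)|\le3P_q$. The rest
of $Z_q$ lies in the intervals $I_r:=[s_{r+1},s_r)\cap[n_{k+1},\infty)$ with $q\le r<m$.

Fix $r$, and let $w$ be the number of new points in $I_r$. For $q\le r$, the finite endpoints of
$[s_{r+1},s_r)$ are starts of runs of class $q$. Therefore
$|(\Omega_q^j\setminus\Omega_q^k)\cap I_r|=2^qw$, and in particular $2^rw\le|I_r|$. By \eqref{e:nest},
a real number that lies in $U_q^j\setminus U_q^k$ for several $q$ lies in $\Omega_q^j\setminus\Omega_q^k$
for all of them except possibly the smallest. Hence
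\[
\sum_{q\le r}|Z_q\cap I_r|\le|I_r|+\sum_{q\le r}2^qw\le3|I_r| .
\]
The $I_r$ are disjoint subsets of $[n_{k+1},n_j]$, so \eqref{e:spread} follows.

\emph{Step 3.} We show that $m\Delta\le9P_*+6\sum_qP_q$. By \eqref{e:P} this gives the first estimate.
If $P_*=2^J$, it follows from the hypothesis. Otherwise let $l\le J$ be the least level with $2^l>P_*$,
so that $2^l-1\le2P_*$. Let $n_{k'+1}$ be the first new point that creates a marker of level $l$, with
$k':=j$ if there is none. The points $n_{k+1},\dots,n_{k'}$ lie in one dyadic interval of length $2^l$,
so they differ by at most $2P_*$. If $k'<j$, then $\min\{2^l,u-n_{k'+1}\}\le P_*$, so
$n_j-n_{k'+1}\le P_*$. Now add the estimates \eqref{e:spread} for the index pairs $(k,k')$ and $(k',j)$,
omitting a pair whose indices coincide.

\emph{Step 4.} By Step 1, the new segments of the run that contains $n_k$, if $k\ge1$, contribute at
most $3P_q$ to $|Z_q|$. The other new segments lie in the doubled spans of runs that consist of new
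points. Hence $|Z_q|\le3P_q+2^{q+1}(j-k)$, and $\Delta\le3\kappa+2^m(j-k)$. If $u\ge n_{k+1}+1$, the cells
give $\kappa^2\ge\max\{1,j-k-1\}$, so $\Delta\le(3+2^{m+1})\kappa^2\le2^{m+2}\kappa^2$. Otherwise
$\Delta\le u-n_{k+1}\le\kappa$.
\end{proof}

The lemma explains the shape of Theorem~\ref{t:main}(ii). To have $\Delta\le CK\kappa$ with
$K\approx\eps/\al$, we take $m\approx\sqrt J/K$ classes, where $J\approx\ln(1/\al)$. Each point then gives
away up to $2^m$ units of decrease.

\subsection{A function with hidden descent}

Fix $K\ge1$ with $m\ge\sqrt{J+1}/K$, an integer $M\ge2$ with $m(M+1)\le2^J$, and $H_*\in(0,2M)$. Put
$\beta:=200K$.

For a schedule $S=(n_1,\dots,n_j)$, write $F_S:=F^j$ and $\sigma_S:=\sigma^j$. Call $S$ \emph{admissible}
if $F_S(n_j)<M$. Then $j\le M$, and the nonempty initial parts of $S$ are admissible. Let $\theta(S)$
be the least integer at which $F_S\ge M$, or $+\infty$ if there is none. For admissible $S$ we have
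$\theta(S)\ge n_j+1$. Call $S$ \emph{complete} if $\theta(S)<\infty$. In that case
$M\le F_S(\theta(S))<M+1$, and $S$ has at least $2^{-m}M$ points.

One complete schedule will account for about one halving of the function value. A \emph{node} is a
list $\nu=(S_0,\dots,S_e)$ of nonempty admissible schedules, all complete except possibly the last,
such that $H_e>H_*$. Here
\[
\theta_i:=\theta(S_i),\qquad H_0:=2M,\qquad h_i:=\frac{H_i}{2M},\qquad
H_{i+1}:=H_i-h_iF_{S_i}(\theta_i)\in\Bigl[\frac{H_i}4,\frac{H_i}2\Bigr].
\]
The \emph{scale} of $\nu$ is $h_e$, and its \emph{depth} is its total number of points. The empty list
is also a node, the \emph{root}, with depth $0$ and scale $1$. The \emph{ancestor} $\nu_k$ keeps the
first $k$ points of $\nu$.

The number of schedules in a node is bounded by some integer $E$, so depths are at most $EM$. Let
\[
Y:=\R^E\times(\R^{m+J+2})^{EM}.
\]
A point $y=(\tau,x)\in Y$ consists of clocks $\tau_0,\dots,\tau_{E-1}$ and \emph{blocks}
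$x_1,\dots,x_{EM}$. Fix $\delta_0>0$ with $\delta_0\sqrt{\dim Y}\le H_*/(4M)$, and put
\[
\norm x_{k,j}:=\Bigl(\sum_{k<i\le j}\norm{(|x_i|-\delta_0)_+}^2\Bigr)^{1/2}.
\]

Let $\nu=(S_0,\dots,S_e)$ have depth $j$. Its \emph{height} is
\[
R_\nu(\tau):=H_e-h_eF_{S_e}\bigl(\min\{\tau_e/h_e,\theta_e\}\bigr)\in[H_e/4,H_e].
\]
If the $k$th point of $\nu$ is the $l$th point of $S_i$, let $p_{\nu,k}(\tau):=h_ip^l(\tau_i/h_i)$, with
the key taken from $S_i$. The map $p_\nu:=(p_{\nu,k})_{k\le j}$ is $2$-Lipschitz and nondecreasing.
The \emph{deficit} of $\nu$ is
\[
\pi_\nu(y):=\Bigl(\sum_{k\le j}\norm{(p_{\nu,k}(\tau)-|x_k|)_+}^2
+\sum_{i<e}(h_i\theta_i-\tau_i)_+^2\Bigr)^{1/2}.
\]
The root has height $2M$ and deficit $0$. Heights are $1$-Lipschitz and nonincreasing. Deficits are
$3$-Lipschitz, and $\pi_{\nu_k}\le\pi_\nu$.

For $r,\la\ge0$ we use the Huber function
\[
\omega(r,\la):=\begin{cases}r^2/(2\la)&\text{if }r<\beta\la,\\
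\beta r-\beta^2\la/2&\text{if }r\ge\beta\la.\end{cases}
\]
It is nondecreasing and $\beta$-Lipschitz in $r$, and nonincreasing and $\beta^2/2$-Lipschitz in $\la$.
It satisfies
\begin{equation}\label{e:huber}
\begin{gathered}
\omega(r,\la)\ge\beta r-\frac{\beta^2\la}2,\qquad
\omega(r,\la)\ge\min\Bigl\{\frac{\beta r}2,\frac{r^2}{2\la}\Bigr\},\\
\omega\bigl(\sqrt{r^2+r'^2},\la\bigr)\le\omega(r,\la)+\frac{r'^2}{2\la},
\end{gathered}
\end{equation}
where fractions with denominator $0$ are read as $+\infty$. Finally, define
\begin{align}
g_\nu(y,\la)&:=\frac{\pi_\nu(y)}5+\max\Bigl\{R_\nu(\tau),\
\max_{0\le k\le j-3}\bigl[R_{\nu_k}(\tau)-\omega(\norm x_{k,j},\la)\bigr]\Bigr\},\label{e:gnu}\\
g(y,\la)&:=\Bigl(\min_\nu g_\nu(y,\la)-H_*\Bigr)_+ .\notag
\end{align}
We call the terms in square brackets \emph{walls}. The minimum is attained. Indeed, for fixed $y$ the
scales, heights and keys range over finite sets, and the numbers $h_i\theta_i$ range over a set without
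finite accumulation points. So only finitely many values $g_\nu(y,\la)$ lie below $2M$.

The function $g$ is $2\beta$-Lipschitz in $y$, is nondecreasing and $\beta^2/2$-Lipschitz in $\la$, and
is at most $2M$. Let $g^s$ be defined in the same way from the nodes of depth at most $s$. It does
not depend on the blocks $x_k$ with $k>s$. Let $Y_s$ be the set of points whose entries in those
blocks are at most $\delta_0$ in absolute value.

\begin{lemma}[deep nodes are hidden]\label{l:hide}
Let $y'\in Y_s$, and let $y$ differ from $y'$ only in blocks with index greater than $s$. If $\nu$ has
depth at least $s+3$ and $\la>0$, then
\begin{equation}\label{e:hide}
g_{\nu_s}(y',\la)\le g_\nu(y,\la)+\frac{\norm{y-y'}^2}{2\la}.
\end{equation}
Consequently $g=g^{s+2}$ on $Y_s\times[0,\infty)$. Moreover, $g^s\ge\frac M2\,4^{-2^ms/M}-H_*$ everywhere.
\end{lemma}

\begin{proof}
We have $\pi_{\nu_s}(y')=\pi_{\nu_s}(y)\le\pi_\nu(y)$. Every term in the maximum for $\nu_s$ has the form
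$R_{\nu_k}(\tau)-\omega(\norm x_{k,s},\la)$ with $k\le s$. The node $\nu$, of depth $j$, has a wall with the
same $k$, and $\norm x_{k,j}^2\le\norm x_{k,s}^2+\norm{y-y'}^2$. So \eqref{e:hide} follows from
\eqref{e:huber}. Taking $y=y'$ gives $g=g^{s+2}$ on $Y_s$ for $\la>0$, and for $\la=0$ by continuity.
A node of depth at most $s$ has $e\le2^ms/M$, and $g_\nu\ge H_e/4\ge\frac M24^{-e}$.
\end{proof}

Call $\nu$ \emph{settled} at $y$ if $\pi_\nu(y)=0$ and the last point of $S_e$ is at most $\tau_e/h_e$.
The root is always settled.

\begin{lemma}[the keys remove the walls]\label{l:wall}
Let $\nu$ have depth $j$ and scale $h$, and be settled at $y$. For $0\le k\le j-2$,
\[
R_{\nu_k}(\tau)-\omega(\norm x_{k,j},\la)\le
\begin{cases}R_\nu(\tau)+\beta^2\la/2&\text{for all }\la\ge0,\\
R_\nu(\tau)-h&\text{if }\la\le2^{-m-7}h.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\kappa$ be the norm of $(p_{\nu,i}(\tau))_{k<i\le j}$. The $(k+1)$st point of $\nu$ is not its last
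point, so its cell has fully elapsed and $\kappa\ge h$. Since $\pi_\nu(y)=0$ and
$\delta_0\sqrt{\dim Y}\le h/2$, we have $\norm x_{k,j}\ge\kappa/2$.

Suppose the $(k+1)$st point belongs to $S_i$, and let $S'$ be the possibly empty part of $S_i$ before
it. For each $l\le e$ put $u_l:=\min\{\tau_l/h_l,\theta_l\}$. Then $u_l$ is at least the last point of $S_l$,
$F_{S_l}(u_l)<M+1$, and $u_l=\theta_l$ for $l<e$. We have
\[
R_{\nu_k}(\tau)\le H_i-h_iF_{S'}(u_i).
\]
If $S'$ is empty, both sides equal $H_i$. Otherwise the inequality follows from $\theta(S')\ge\theta_i$.

If $i<e$, then $H_{i+1}-R_\nu(\tau)\le2h_{i+1}F_{S_{i+1}}(u_{i+1})$. This is clear for $e=i+1$, and for
$e>i+1$ the right-hand side is at least $H_{i+1}$. Hence
\[
R_{\nu_k}(\tau)-R_\nu(\tau)\le h_i\bigl(F_{S_i}(u_i)-F_{S'}(u_i)\bigr)+2h_{i+1}F_{S_{i+1}}(u_{i+1}),
\]
where the last term is absent if $i=e$. Apply Lemma~\ref{l:line}(b) to both terms. Since $\kappa\ge h$
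and all scales involved are at least $h$, the right-hand side is at most
$3\min\{15K\kappa,2^{m+2}\kappa^2/h\}$. Therefore
\[
R_{\nu_k}(\tau)-R_\nu(\tau)+h\le\min\bigl\{\beta\kappa/4,\ 2^{m+4}\kappa^2/h\bigr\}.
\]
Both assertions now follow from the lower bounds in \eqref{e:huber} with $r=\kappa/2$.
\end{proof}

\begin{lemma}[slope]\label{l:slope}
Let $0<\vartheta\le\min\{\beta^{-2},2^{-m-9}/M\}$. Suppose that $g(y,\la)>0$ and
$\la\le\vartheta g(y,\la)$. Then there are points $y'\ne y$ arbitrarily close to $y$ with
$g(y',\la)\le g(y,\la)-\norm{y'-y}/15$.
\end{lemma}

\begin{proof}
Since $g$ depends on $x$ only through $|x|$, we may assume $x\ge0$. Increasing coordinates of $y$ then
increases neither heights nor walls. Let $\bar g:=\min_\nu g_\nu(y,\la)>H_*$ be attained at $\nu$.

\emph{Case 1: $\pi_\nu(y)>0$.} For small $r>0$ put
\[
\tau_i':=\tau_i+r(h_i\theta_i-\tau_i)_+\quad(i<e),\qquad
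x_k':=x_k+r(p_{\nu,k}(\tau)-x_k)_++p_{\nu,k}(\tau')-p_{\nu,k}(\tau)\quad(k\le j),
\]
and keep the other coordinates. Then $\pi_\nu(y')=(1-r)\pi_\nu(y)$ and $\norm{y'-y}\le3r\pi_\nu(y)$. So
$g_\nu$ decreases by at least $\norm{y'-y}/15$.

\emph{Case 2: $\pi_\nu(y)=0$.} Delete from $S_e$ the points larger than $\tau_e/h_e$, and delete $S_e$
itself if it becomes empty. The result is a settled ancestor with the same height $R$ at $\tau$, and
$R\le\bar g$. From now on $\nu$ denotes this ancestor, with depth $j$ and scale $h$. By Lemma~\ref{l:wall},
\[
\bar g\le g_\nu(y,\la)\le R+\beta^2\la/2\le R+\bar g/2 .
\]
Thus $\bar g\le2R\le4Mh$, and $\la\le\vartheta\bar g\le2^{-m-7}h$. A second application of
Lemma~\ref{l:wall} gives
\begin{equation}\label{e:slack}
R_{\nu_k}(\tau)-\omega(\norm x_{k,j},\la)\le R-h\qquad(k\le j-2).
\end{equation}
In particular $g_\nu(y,\la)=R=\bar g$. If $\nu$ is not the root, let $u:=\tau_e/h_e$.

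\emph{Case 2a: $\nu$ is not the root, $u<\theta_e$ and $\sigma_{S_e}(u)\ge\frac12$.} Increase $\tau_e$ by a
small $r>0$, and increase $x$ by the resulting increment of $p_\nu$. The deficit stays zero, the walls
stay at most $R-h$, and the height falls by at least $r/2$. The displacement is at most $\sqrt5\,r$,
which proves the claim.

\emph{Case 2b: all other situations.} We add one point to $\nu$ and obtain a node $\mu$.
\begin{itemize}
\item If $\nu$ is not the root and $u<\theta_e$, append $\lfloor u\rfloor$ to $S_e$. This integer exceeds
the last point because $\sigma_{S_e}(u)<1$. The new schedule is admissible because $\lfloor u\rfloor<\theta_e$.
\item Otherwise $R=H_{e+1}>H_*$, where $e:=-1$ for the root. Start a new schedule with the single point
$\lfloor\tau_{e+1}/h_{e+1}\rfloor$.
\end{itemize}
Let $h'\le h$ be the scale of $\mu$, and let $r\in[0,1)$ be the fractional part discarded in the rounding.
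By Lemma~\ref{l:line}(a),
\[
R-h'r\le R_\mu(\tau)\le R-h'r/2,\qquad \pi_\mu(y)\le2h'r .
\]
The walls of $\mu$ have indices $k\le j-2$. By \eqref{e:slack} they are at most $R-h\le R_\mu(\tau)$. So
$g_\mu(y,\la)\le R-h'r/10$. Since $R=\bar g$ is the minimum, $r=0$. Then $\mu$ has zero deficit and height
$R$, and its clock stands at the start of its last cell, on which $\sigma=1$. The move of Case 2a
therefore applies to $\mu$.
\end{proof}

\subsection{The hard pair}

Let $\eps\ge C_0\al$, and let $T$ be a given number of calls. Choose
\begin{gather*}
\gamma:=40\al,\qquad J:=\lceil2\log_2(1/\al)\rceil,\qquad
K:=\min\Bigl\{\frac\eps{C_0\al},\sqrt{J+1}\Bigr\},\qquad m:=\Bigl\lceil\frac{\sqrt{J+1}}K\Bigr\rceil,\\
M:=\lfloor2^{-m-12}\gamma^{-2}\rfloor,\qquad H_*:=\frac M4\,4^{-2^m(2T+2)/M},\qquad
\vartheta:=8\gamma^2,\qquad L:=4\gamma\beta .
\end{gather*}
Then $K\ge1$ and $2L=C_0K\al\le\eps$. Both $K$ and $m-1$ are at most $\sqrt{J+1}$. So for all $\al$ below
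an absolute constant we have $\al\le L\le1/100$, $M\ge2$ and $m(M+1)\le\al^{-2}\le2^J$. Also,
$\vartheta$ satisfies the hypothesis of Lemma~\ref{l:slope}. Define
\begin{gather*}
\Phi(y,z):=\gamma\,g\bigl(y,2|z|/\beta\bigr)-2\gamma\beta|z|\qquad(y\in Y,\ z\in\R),\\
A:=\{(y,z,t)\mid t\ge\Phi(y,z)\},\qquad B:=Y\times\{0\}\times\{0\}.
\end{gather*}
As $|z|$ grows, $\Phi$ decreases at a rate between $\gamma\beta$ and $3\gamma\beta$. Hence $\Phi$ is
$L$-Lipschitz. The ridge along $z=0$ defeats queries made far below $A$: their projections have large
$|z|$, where a large $\la$ makes the keys ineffective. Let $A^s\subset A$ be the set obtained with $g^s$
in place of $g$.

\begin{lemma}\label{l:class}
The pair $\{A,B\}$ belongs to $\CC(\al,\eps)$.
\end{lemma}

\begin{proof}
Since $\Phi$ is Lipschitz, a nonzero proximal normal to $A$ occurs only at a point $a=(y,z,\Phi(y,z))$.
It has the form $v=r(\xi,\chi,-1)$, where $r>0$ and $(\xi,\chi)$ is a Fr\'echet subgradient of $\Phi$ at
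$(y,z)$. Thus $\norm{(\xi,\chi)}\le L$ and $|\chi|\le3\gamma\beta$. For $a'\in A$ we get
$\ip v{a'-a}\le2Lr\norm{a'-a}\le\eps\norm v\norm{a'-a}$. Since $B$ is convex, $(R_\eps)$ holds.

Suppose that $(T_\al)$ fails at $a=(y,z,t)$ and $b$. Write $(b-a)/\norm{b-a}=(w_y,w_z,w_t)$. Then
$\norm{w_y}<\al$, and this unit vector is within $\al$ of a normal $v$ as above. It follows that
$0.98<r<1.01$ and $w_t<-0.97$. The last two coordinates of $b$ vanish, so $t>0$ and
\[
\frac{|z|}t=\frac{|w_z|}{|w_t|}\le\frac{3.03\,\gamma\beta+\al}{0.97}\le4\gamma\beta .
\]
Put $\la:=2|z|/\beta$. Then $0<t=\Phi(y,z)\le\gamma g(y,\la)$ and $\la\le8\gamma t\le\vartheta g(y,\la)$.
Lemma~\ref{l:slope} gives $\norm\xi\ge\gamma/15$, so $r\norm\xi>2\al$. This contradicts
$r\norm\xi\le\norm{w_y}+\al<2\al$.
\end{proof}

\begin{lemma}[a call reveals two blocks]\label{l:proj}
If $q=(y_0,z_0,t_0)$ with $y_0\in Y_s$, then $P_A(q)=P_{A^{s+2}}(q)$.
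\end{lemma}

\begin{proof}
It suffices to show that every $a\in P_A(q)$ lies in $A^{s+2}$. If $q\in A$, this follows from
Lemma~\ref{l:hide}. Otherwise $a=(y,z,\Phi(y,z))$ with $\Lambda:=\Phi(y,z)-t_0>0$.

Since $\Phi$ is even in $z$, we have $zz_0\ge0$. By symmetry we may assume $z,z_0\ge0$. Moving along the
graph so that $z$ increases by a small $r>0$ changes $\frac12\norm{a-q}^2$ by at most
$(z-z_0-\gamma\beta\Lambda)r+o(r)$. Hence $z\ge\gamma\beta\Lambda$, and $\la:=2z/\beta\ge2\gamma\Lambda$.

Let $\nu$ minimize $g_\nu(y,\la)$. If its depth is at most $s+2$, then $a\in A^{s+2}$. Otherwise let $y'$
be $y$ with its blocks of index greater than $s$ replaced by those of $y_0$, and let
$\Delta:=\norm{y-y'}$. By \eqref{e:hide} and the Lipschitz property,
\[
\Phi(y',z)\le\Phi(y,z)+\eta,\qquad\text{where }\ \eta:=\min\{\Delta^2/(4\Lambda),\,L\Delta\}.
\]
So $a':=(y',z,\Phi(y,z)+\eta)$ lies in $A$, and
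\[
0\le\norm{a'-q}^2-\norm{a-q}^2=-\Delta^2+2\Lambda\eta+\eta^2\le-\bigl(\tfrac12-L^2\bigr)\Delta^2 .
\]
Thus $y=y'\in Y_s$, and $a\in A^{s+2}$ by Lemma~\ref{l:hide}.
\end{proof}

\begin{proposition}\label{p:lower}
The lower bound in Theorem~\ref{t:main}(ii) holds.
\end{proposition}

\begin{proof}
Let $d\ge\dim Y+T+1$. For a linear isometry $V:Y\to\R^d$ put
\[
A_V:=\{(w,z,t)\in\R^{d+2}\mid(V^\top w,z,t)\in A\},\qquad B_V:=\R^d\times\{0\}\times\{0\},
\]
and define $A_V^s$ in the same way. The subspace $B_V$ does not depend on $V$. Up to a rotation, we have
only added variables on which $g$ does not depend. So Lemmas~\ref{l:class} and~\ref{l:proj} remain
valid, with the same proofs.

Run a method from $x_0=0$, and regard its output as query number $T+1$. We choose the columns of $V$
as the method proceeds. The clock columns are fixed at the start. When the $i$th query $(w_i,z_i,t_i)$
arrives, choose the columns of blocks $2i-1$ and $2i$ orthonormal, and orthogonal to all earlier columns
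and to $w_1,\dots,w_i$. The set $A_V^{2i}$ is now determined. Answer with the lexicographically first
nearest point in it, and with the projection onto $B_V$. At the end, choose the remaining columns in
the same way. Then $V^\top w_i\in Y_{2i-2}$ for every $i$. By Lemma~\ref{l:proj}, all answers are correct
for $\{A_V,B_V\}$.

Let $q=(w,z,t)$ be the output and let $y:=V^\top w\in Y_{2T}$. By Lemma~\ref{l:hide} and the choice of
$H_*$, we have $g(y,0)=g^{2T+2}(y,0)\ge H_*$. Hence
\[
2\rho(q)\ge d(q,A_V)+d(q,B_V)\ge d\bigl((w,0,0),A_V\bigr)\ge\frac{\Phi(y,0)}{\sqrt{1+L^2}}
\ge\frac{\gamma H_*}2 .
\]
On the other hand, $0<\rho(0)\le\Phi(0,0)\le2\gamma M$. Therefore
\begin{equation}\label{e:final}
\rho(q)\ge\frac1{32}\,4^{-2^m(2T+2)/M}\rho(0).
\end{equation}
The numbers $m$ and $M$ do not depend on $T$. It follows that
\[
\NN(\al,\eps)\ge2^{-m-2}M\ge c\,4^{-m}\al^{-2}.
\]
Finally, $m\le1+C_0(\al/\eps)\sqrt{J+1}$.
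\end{proof}

The class $\CC(\al,\eps)$ is invariant under dilations. So the starting point in this example can be
taken as close to the intersection as we wish, and the bound applies to local convergence.

\begin{remark}[randomized methods]\label{r:random}
Consider a randomized method whose queries and output stay within a distance $r$ of $x_0$, where $r$
does not depend on the dimension. Then for some $d$ and $V$, inequality \eqref{e:final} holds with
probability at least $1/2$. The argument is the standard one of \cite{WS,CDHS}.

Draw $V$ uniformly, and answer the $i$th query from $A_V^{2i}$ as above. That query depends only on the
random seed, the clock columns and the columns of the first $2i-2$ blocks. Given these, each other
column is uniform on the unit sphere of a space of dimension at least $d-\dim Y$. By Chebyshev's
inequality, its inner product with a query of norm at most $r$ exceeds $\delta_0$ in absolute value with
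probability at most $r^2/(\delta_0^2(d-\dim Y))$. For large $d$, a union bound shows that with probability
at least $1/2$ we have $V^\top w_i\in Y_{2i-2}$ for all $i\le T+1$. On this event the answers are correct
and \eqref{e:final} holds. Averaging yields a fixed $V$.
\end{remark}

\subsection{Special case: affine subspaces}

The remaining bound uses the classical chain example; cf.\ \cite{NY,WS}.

\begin{proposition}\label{p:affine}
For $\al\le1/8$ and every $\eps\in[0,1]$, we have $\NN(\al,\eps)\ge c/\al$.
\end{proposition}

\begin{proof}
Put $q:=1-4\al$. In $\R^{T+1}$ consider the equations $x_1=1$ and $x_i-qx_{i-1}=0$ for $2\le i\le T+1$.
Let $A$ be the solution set of the odd-numbered equations, and $B$ that of the even-numbered ones.

Let $v$ and $v'$ be normals to $A$ and $B$, and let $\la\in\R^{T+1}$ collect their coefficients with
respect to the equations. Then $\norm{v+v'}\ge(1-q)\norm\la$ and $\norm v+\norm{v'}\le2\norm\la$. So
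$\norm{v+v'}\ge2\al(\norm v+\norm{v'})$. A failure of $(T_\al)$ would give normals with
$\norm{v+v'}<2\al$ and $\norm v+\norm{v'}\ge1$. Hence the pair belongs to $\CC(\al,0)$, and it still does
after free variables are added.

If $x$ is supported on the first $k$ coordinates, both of its projections are supported on the first
$k+1$. Start at $0$ and hide the coordinates as in the proof of Proposition~\ref{p:lower}, fixing one
column per call. After $T$ calls the output has $x_{T+1}=0$, whereas the solution has $x_{T+1}=q^T$.
By Lemma~\ref{l:res}(iv), the residual of the output is at least $\al q^T/3$. Since $\rho(0)\le1$, the
claim follows.
\end{proof}

\section{Conclusion}

Under intrinsic transversality, elemental regularity is not needed for linear convergence, but it
decides which linear rates can be guaranteed independently of the dimension. The two constants act
together: the gain over the order $\al^{-2}$ is governed by $(\al/\eps)\sqrt{\ln(1/\al)}$ for
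$\eps\ge C_0\al$, and full acceleration is available for $\eps\le c_0\al$.

Three questions are left open. The first is whether the transition inside the window
$c_0\al<\eps<C_0\al$ takes place at a single critical ratio $\eps/\al$. The second is whether randomized
methods with unbounded queries obey the same lower bound. The third concerns the stronger
transversality condition $N_A(\bx)\cap(-N_B(\bx))=\{0\}$, which we have not imposed on our hard pairs:
does it allow a polynomial acceleration for sets that are less regular?

\end{document}
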